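# THE MEMORY NEEDED FOR ACCELERATION UNDER A WIDE ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** This article studies methods that minimize a strongly convex quadratic function with condition number $\kappa$ by linearly combining $m$ stored vectors with one new direction per iteration. The new direction is known only to satisfy the sufficient descent equality and the angle property with a constant $\tau$. The coefficients may change at every iteration and may depend continuously on the inner products generated so far. Two worst-case results are proved, with no restriction on the dimension: 1) If $\tau<1/\sqrt2$, every such method needs at least $\kappa\exp(-C\sqrt{m\ln\kappa\ln\ln\kappa})$ iterations to halve the error, so bounded memory cannot improve the exponent of steepest descent; 2) For every $\tau\in(0,1)$, an explicit method with $O(\ln\kappa)$ vectors needs only $O(\kappa^{1-c})$ iterations. Here $C,c>0$ depend only on $\tau$. For angles wider than $45^\circ$, this determines the memory that these methods need for polynomial acceleration, up to a factor $\ln\ln\kappa$.

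**Key words** Acceleration, angle property, lower complexity bound, memory gradient method, relative gradient error.

## 1 Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1}$$

where $f$ is smooth and strongly convex with condition number $\kappa$. We write $x^*$ for the solution and $g_k$ for the gradient at the iterate $x_k$.

Memory gradient methods [1, 2] form each step from a new direction and several vectors kept from earlier iterations. Their motivation is the belief that more memory should give faster convergence. With exact gradients, worst-case theory does not support this belief, since two stored vectors already attain the optimal order $\sqrt\kappa$ [3].

Building on a formula of Cheng [4], Sun and Bai [5] constructed directions that satisfy

$$g_k^\top d_k=-\|g_k\|^2,\qquad \cos\langle -g_k,d_k\rangle\ge\tau \tag{2}$$

with $\tau=1/3$, for any objective and any line search. Their proofs of global and R-linear convergence use no other property of $d_k$. This suggests a question. Suppose that directions with property (2) are the only vectors from which a method can build its steps. How does the best possible rate depend on the number of vectors it stores?

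Condition (2) is a form of the relative gradient error of Polyak [6], which momentum methods are known to tolerate poorly [7]. Kornilov, et al. [8] and Vasin, et al. [9] retained the order $\sqrt\kappa$ for relative errors of size $O(\kappa^{-1/2})$. For errors of constant size, the guarantee in [9] falls back to the order $\kappa$. Vasin and Gasnikov [10] used potential theory to show that a fixed positive error rules out the classical accelerated rate. The amount of storage is not the subject of these works.

Condition (2) is also related to variable preconditioning [11], under which the conjugate gradient method can be as slow as steepest descent [12]. That result concerns a particular method. The closest earlier result on memory known to us is due to Yarotsky and Velikanov [13]. They showed that, under mini-batch noise, stationary methods with finitely many vectors keep the convergence exponent of gradient descent. Yarotsky [14] then improved that exponent with infinite memory. Lower bounds on memory measured in bits are known for nonsmooth problems [15].

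In this paper, we prove that memory is the deciding resource when $\tau<1/\sqrt2$, a range that contains the value in [5]. Already on quadratic functions of sufficiently large dimension, a method with $m$ stored vectors needs

$$\kappa\exp\big(-C\sqrt{m\ln\kappa\,\ln\ln\kappa}\,\big)$$

iterations in the worst case. The method need not be stationary or monotone. Its coefficients may follow any schedule, including very long steps and scheduled restarts, and they may depend continuously on the data, as they do under exact line search. Thus an iteration count $O(\kappa^{1-\epsilon})$ requires $m$ to be at least of order $\ln\kappa/\ln\ln\kappa$. We also show that $m=O(\ln\kappa)$ is enough for some $\epsilon>0$ on quadratic functions.

Section 2 defines the class of methods. Section 3 proves a norm estimate for triangular matrices, which is the core of the argument. Section 4 derives the lower bound, and Section 5 gives the method with logarithmic memory. Section 6 lists the questions that remain.

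## 2 Methods with $m$ Stored Vectors

Fix $\tau\in(0,1)$ and $\kappa\ge16$, and put $\delta=\sqrt{1-\tau^2}$ and $\mu=1/\kappa$. Note that $\tau<1/\sqrt2$ if and only if $\delta>1/\sqrt2$. We make the following assumptions.

H1) $f(x)=\frac12(x-x^*)^\top A(x-x^*)$, where $A$ is symmetric with eigenvalues in $[\mu,1]$. The dimension $n$ is arbitrary.

H2) The direction $d_k$ supplied at $x_k$ satisfies (2), that is, $g_k^\top d_k=-\|g_k\|^2$ and $\tau\|d_k\|\le\|g_k\|$.

**Algorithm 1** (General method with $m$ stored vectors)

Step 0 Given $x_1\in R^n$, set $V_1=0\in R^{n\times m}$ and $k:=1$.

Step 1 Receive a direction $d_k$ satisfying H2).

Step 2 Choose $U_k\in R^{m\times m}$ and $b_k\in R^m$, and set $V_{k+1}=V_kU_k+d_kb_k^\top$.

Step 3 Let $x_{k+1}$ be $x_1$ plus the first column of $V_{k+1}$. Set $k:=k+1$ and go to Step 1.

Write $y_k=x_k-x^*$ and $W_k=[y_1,d_1,\cdots,d_k]$. The *data* at iteration $k$ are

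$$G_k=\big(W_k^\top W_k,\ W_k^\top AW_k,\ W_k^\top A^2W_k\big).$$

They determine $f$, $\|\nabla f\|$ and even the distance to $x^*$ on all of $x_1+\mathrm{span}\{d_1,\cdots,d_k\}$. We call the data *nondegenerate* if $W_k^\top W_k$ is positive definite.

H3) $(U_k,b_k)$ is a function of $G_k$, continuous on the set of nondegenerate data that occur in runs of the method. This function may depend on $k$, $\kappa$, $\tau$ and the total number $N$ of iterations.

**Remark 2.1** H3) holds whenever the coefficients are fixed in advance. This covers gradient, heavy ball, Chebyshev and Nesterov iterations with arbitrary schedules. With $d_k$ in place of $-g_k$, H3) also holds for the FR and PRP methods with exact line search, truncated flexible conjugate gradients [11], the supermemory method with exact subspace search [2], and Anderson acceleration of fixed depth. It does not cover discontinuous decisions, such as backtracking or restart tests.

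**Remark 2.2** H2) gives

$$\|\tau^2d_k+g_k\|\le\delta\|g_k\|. \tag{3}$$

So a lower bound under H2) also holds for gradients with relative error $\delta$. Moreover, (3) implies $\tau^2d_k=-(I+E_k)g_k$, where $E_k$ is a multiple of a reflection and $\|E_k\|\le\delta$. Taking $\delta=5/7>1/\sqrt2$, we see that the lower bound applies to variable symmetric positive definite preconditioners with condition number at most $6$.

Unrolling Step 2 gives

$$y_k=y_1+\sum_{l<k}h_{kl}d_l,\qquad k=1,2,\cdots,N+1, \tag{4}$$

where $h_{kl}$ is the first entry of $b_l^\top U_{l+1}\cdots U_{k-1}$. For a matrix $H$, let $H[I,J]$ be the submatrix with rows $I$ and columns $J$. A strictly lower triangular matrix has *order at most $m$* if

$$\mathrm{rank}\,H[\{k:k>j\},\{l:l\le j\}]\le m\qquad\text{for all } j.$$

Splitting the product that defines $h_{kl}$ after the factor with index $j$ shows that $(h_{kl})$ has order at most $m$. See [16] for a study of this link between storage and rank.

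## 3 A Norm Estimate for Triangular Matrices

Throughout this section, $1/\sqrt2<\delta<1$. For $t>0$, a strictly lower triangular matrix $H$ is called *$(\delta,t)$-stable* if

$$\|tv+Hv\|\ge\delta\|Hv\|\qquad\text{for all } v. \tag{5}$$

Equivalently, $\|H(tI+H)^{-1}\|\le1/\delta$. Condition (5) implies

$$t\|v\|\le3\|tv+Hv\|. \tag{6}$$

An *interval* is a set $J$ of consecutive indices. We put $H_J=H[J,J]$ and call $s(J)=\|H_J\|$ the *size* of $J$. Restriction to an interval commutes with products and inverses of lower triangular matrices, so $H_J$ inherits stability from $H$.

The *$t$-partition* of an interval is obtained by repeatedly cutting off the shortest initial interval of size at least $t$. It consists of *full pieces* $J_1,\cdots,J_p$ and a possibly empty remainder $J_{p+1}$ of size less than $t$.

**Lemma 3.1** *Let $H$ be $(\delta,t)$-stable for all $t\in[1,S]$, and let $t\in[1,S]$.*

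1) *The union of two adjacent intervals of size at most $t$ has size at most $7t$. If $7q^3t\le S$, the union of at most $q$ consecutive such intervals has size at most $7q^3t$.*

2) *Every piece of a $t$-partition has size at most $7t$. If $50q^3t\le\min\{s(J),S\}$, the $t$-partition of $J$ has at least $q$ full pieces.*

*Proof* Let $J$ be the union of the two intervals. Let $H_1,H_2$ be the diagonal blocks of $H_J$ and $\Gamma$ its lower left block. The lower left block of $H_J(tI+H_J)^{-1}$ is $t(tI+H_2)^{-1}\Gamma(tI+H_1)^{-1}$. Hence $\|\Gamma\|\le4t/\delta\le6t$ and $s(J)\le7t$. Repeated merging in pairs bounds the union of $q$ intervals by $7^{\lceil\log_2q\rceil}t\le7q^3t$.

A full piece is the union of an interval of size less than $t$ and a single index, which has size zero. So its size is at most $7t$. If $J$ had fewer than $q$ full pieces, part 1) would give $s(J)\le49q^3t$, a contradiction. ∎

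The next lemma treats the triangular part of a matrix of low rank. It is where $\delta>1/\sqrt2$ is essential. The quadratic forms in its proof are required supplies in the sense of Willems [17]. We follow the determinant of the sum of two such forms, taken at two different scales.

**Lemma 3.2** *There is $C_1=C_1(\delta)$ with the following property. Let $R$ be a square matrix of rank at most $m$, whose index set is divided into $M$ consecutive blocks, and let $F$ be its block strictly lower triangular part. Suppose that $F$ is $(\delta,a)$-stable and $(\delta,b)$-stable, where $0<b\le a$. If there are $q$ disjoint intervals $J$ with $\|F_J\|\ge a/2$, then*

$$q\le C_1m\Big(M\frac ba+\ln\Big(2+\frac{\|R\|}{a}\Big)\Big). \tag{7}$$

*Proof* By scaling, let $a=1$, and write $\eta=b$. Fix $\delta_0\in(1/\sqrt2,\delta)$ and put $\gamma=2\delta_0^2-1\in(0,1)$. Each of the $q$ intervals crosses a boundary between blocks. Hence $q\le M$, and each block meets at most two of the intervals. In particular, (7) is trivial if $\eta>\gamma/4$, so we assume $\eta\le\gamma/4$.

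Factor $R=CB$ with inner dimension $m$, $\|C\|\le1$ and $\|B\|\le\|R\|$. Let $C_i$ and $B_i$ be the rows of $C$ and the columns of $B$ in block $i$. Consider the system

$$\xi_{i+1}=\xi_i-B_iv_i,\qquad y_i=C_i\xi_i,\qquad \xi_i\in R^m,$$

for which $y=C\xi_1-Fv$. For $t\in\{1,\eta\}$, put

$$\phi_t(v,y)=\|tv-y\|^2-\delta_0^2\|y\|^2 .$$

We first construct the quadratic forms. Restrict all vectors to the blocks $j<i$, and set $w=tv+Fv$, $z=C\xi_1$ and $\rho=\delta_0/\delta<1$. By (5),

$$\sum_{j<i}\phi_t(v_j,y_j)\ge(\|w\|-\|z\|)^2-(\|z\|+\rho\|w\|)^2\ge\frac{1-\rho^2}{2}\|w\|^2-\frac{8\|z\|^2}{1-\rho^2}.$$

By (6), there are $C_0,c_0>0$, depending only on $\delta$, such that

$$C_0\|\xi_1\|^2+\sum_{j<i}\phi_t(v_j,y_j)\ge c_0\Big(\|\xi_1\|^2+t^2\sum_{j<i}\|v_j\|^2\Big). \tag{8}$$

Let $X_i^t(\xi)$ be the minimum of the left side of (8) over all trajectories with $\xi_i=\xi$. It is a positive definite quadratic form on $R^m$, and

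$$X_{i+1}^t(\xi-B_iv)\le X_i^t(\xi)+\phi_t(v,C_i\xi)\qquad\text{for all }\xi,v. \tag{9}$$

Taking $v=C_i\xi/t$ gives

$$X_i^t(\xi)\ge\delta_0^2\|C_i\xi\|^2. \tag{10}$$

Define

$$Z_i=X_i^1+X_i^\eta,\qquad u_i=\max_{\xi\ne0}\frac{\|C_i\xi\|^2}{Z_i(\xi)} .$$

By (10), $u_i\le1$. We claim that

$$\ln\det Z_{i+1}-\ln\det Z_i\le\frac{4m\eta}{\gamma}-\frac{\gamma u_i}{8}. \tag{11}$$

To prove this, we compare $Z_{i+1}$ with the positive definite form

$$\widehat Z(\xi)=\Big(1+\frac{4\eta}{\gamma}\Big)Z_i(\xi)-\frac\gamma8\|C_i\xi\|^2 .$$

Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $B_i^\top Z_iB_i$ with eigenvalues larger than $\eta$. Let $\mathcal V$ be the range of $B_i\Pi$. We make the comparison on $\mathcal V$ and on the quotient $R^m/\mathcal V$.

Let $\xi=B_iw\in\mathcal V$ with $w=\Pi w$. Applying (9) at the state $0$ with input $-w$ gives

$$X_{i+1}^\eta(\xi)\le\eta^2\|w\|^2\le\eta Z_i(\xi).$$

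Applying (9) at the state $\xi$ with input $0$, and then (10) for $t=\eta$, gives

$$X_{i+1}^1(\xi)\le X_i^1(\xi)+(1-\delta_0^2)\|C_i\xi\|^2\le Z_i(\xi)-\gamma\|C_i\xi\|^2 .$$

Therefore $Z_{i+1}\le\widehat Z$ on $\mathcal V$.

Now let $\xi$ be arbitrary and $y=C_i\xi$. Apply (9) with $v=y$ for both values of $t$. Since $\phi_1(y,y)+\phi_\eta(y,y)\le-\gamma\|y\|^2$, we obtain

$$Z_{i+1}(\xi-B_iy)\le Z_i(\xi)-\gamma\|y\|^2. \tag{12}$$

Put $\zeta=\xi-B_i(I-\Pi)y$. Then $\xi-B_iy\in\zeta+\mathcal V$ and

$$Z_i(\xi-\zeta)\le\eta\|y\|^2\le\eta Z_i(\xi).$$

Since $\eta<1$, the linear map $\xi\mapsto\zeta$ is bijective. Since $u_i\le1$, we have $\|C_i\zeta\|\le2\|y\|$. Also,

$$Z_i(\xi)\le\big(\sqrt{Z_i(\zeta)}+\sqrt\eta\,\|y\|\big)^2\le\Big(1+\frac{4\eta}\gamma\Big)Z_i(\zeta)+\frac\gamma2\|y\|^2 .$$

So the right side of (12) is at most $\widehat Z(\zeta)$. It follows that, on each coset of $\mathcal V$, the minimum of $Z_{i+1}$ is at most the minimum of $\widehat Z$.

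In a basis adapted to $\mathcal V$, the determinant of a positive definite form is the determinant of its restriction to $\mathcal V$ times that of its Schur complement. The Schur complement is the form given by minimization over cosets. Hence $\det Z_{i+1}\le\det\widehat Z$. The eigenvalues of $\widehat Z$ relative to $Z_i$ are at most $1+4\eta/\gamma$, and one of them equals $1+4\eta/\gamma-\gamma u_i/8$. This proves (11).

We have $Z_1=2C_0I$. From (8) and $\xi_{M+1}=\xi_1-Bv$, we get $Z_{M+1}\succeq c_0(1+\|R\|^2)^{-1}I$. Summing (11) yields

$$\frac\gamma8\sum_{i=1}^Mu_i\le\frac{4mM\eta}{\gamma}+m\ln\frac{2C_0(1+\|R\|^2)}{c_0}. \tag{13}$$

Finally, take one of the $q$ intervals, and let $J$ be the union of the blocks that meet it. Choose $v\ne0$, supported in $J$, with $\|v\|\le2\|F_Jv\|$, and run the system from $\xi_1=0$. The output vanishes before $J$, and its part in $J$ is $y_J=-F_Jv$. For every block $i$ in $J$,

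$$\|y_i\|^2\le u_iZ_i(\xi_i)\le2u_i(\|v\|+\|y_J\|)^2\le18u_i\|y_J\|^2 .$$

So the $u_i$ of these blocks sum to at least $1/18$. Each block is used at most twice, whence $\sum_iu_i\ge q/36$. Together with (13), this gives (7). ∎

A matrix of order $m$ need not be the triangular part of a rank $m$ matrix of moderate norm. We reduce to that case by counting how much of the rank is occupied throughout an interval. In the next lemma, $H$ is an $N\times N$ matrix of order at most $m$, it is $(\delta,t)$-stable for all $t\in[1,S]$, and

$$N\le S,\qquad\|H\|\le7S,\qquad1\le m\le\frac{\ln S}{\ln\ln S}. \tag{14}$$

The *depth* of a nonempty interval $J$ is the largest $r\ge0$ for which there are a set $P$ of $r$ indices before $J$ and a set $Q$ of $r$ indices after $J$ with

$$|\det H[Q,P]|\ge S^{-r}.$$

The empty determinant equals $1$. The depth is at most $m$, and it does not decrease on passing to a subinterval. Put

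$$q=\lceil\ln^3S\rceil,\qquad\ell=q^7 .$$

**Lemma 3.3** *Let $S$ be larger than a constant depending only on $\delta$. Let $s(J)\ge t$, where $t\le S$, and let $1\le t'\le t/\ell$. Then at least one of the following holds:*

1) *$J$ contains an interval of size at least $t'$ whose depth exceeds that of $J$;*

2) *$J$ contains at least $t/(\ell t')$ disjoint intervals of size at least $t'$.*

*Proof* Suppose that 1) fails. Let $J_1,\cdots,J_{p+1}$ be the $t'$-partition of $J$. We show that $p\ge t/(\ell t')$.

Let $r$ be the depth of $J$, attained by $P$ and $Q$. Form the skeleton approximation [18]

$$R=H[J,P]\,H[Q,P]^{-1}H[Q,J],$$

with $R=0$ if $r=0$. Its rank is at most $m$. For $r\ge1$ we have $\|H[Q,P]^{-1}\|\le(7S)^{r-1}S^r$, so in all cases $\|R\|\le(7S)^{2m+1}$. By (14),

$$m\ln(2+\|R\|)=o(q)\qquad\text{as }S\to\infty, \tag{15}$$

uniformly in all other parameters.

Let $l\in J_j$ and $k\in J_i$ with $i\ge j+2$. Then

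$$|\det H[Q\cup\{k\},P\cup\{l\}]|=|\det H[Q,P]|\cdot|H_{kl}-R_{kl}| .$$

The full piece $J_{j+1}$ lies between $l$ and $k$ and has depth $r$. Therefore $|H_{kl}-R_{kl}|<1/S$.

Let $R^\circ$ be obtained from $R$ by keeping the submatrices $R[J_i,J_j]$ with $i\ge j+2$ and setting the rest to zero. By Lemma 3.1, the block diagonal of $H_J$ has norm at most $7t'$, and its first block subdiagonal has norm at most $49t'$. Hence

$$\|H_J-R^\circ\|\le56t'+N/S\le57t'. \tag{16}$$

A union of at most $2q$ consecutive pieces has size at most $392q^3t'$, again by Lemma 3.1. So the restriction of $R^\circ$ to such a union has norm at most $b_0:=500q^3t'$.

For $1\le i\le p$, call the cut between $J_i$ and $J_{i+1}$ *good* if $\|R[J_{i+1},J_i]\|\le2b_0$. We claim that any $q$ consecutive cuts include a good one. Otherwise, for each of these cuts choose unit vectors $\alpha_i$ supported in $J_{i+1}$ and $\beta_i$ supported in $J_i$ with $\alpha_i^\top R\beta_i>2b_0$. The $q\times q$ matrix $T=(\alpha_i^\top R\beta_j)$ has rank at most $m$ and norm at most $\|R\|$. Its strictly lower triangular part is $(\alpha_i^\top R^\circ\beta_j)$, which has norm at most $b_0$. Subtracting this part from $T$ leaves an upper triangular matrix with determinant larger than $(2b_0)^q$. All singular values of that matrix are at most $\|R\|+b_0$, and at most $m$ of them exceed $b_0$. Thus $2^q\le(1+\|R\|)^m$, contrary to (15).

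Divide the cuts into consecutive groups of $q$, and select one good cut from each complete group. The selected cuts divide $J$ into $M\le p+1$ blocks, each consisting of at most $2q$ pieces. Let $F$ be the block strictly lower triangular part of $R$ for these blocks.

To pass from $R^\circ$ to $F$, we delete the entries inside the blocks and insert $R[J_{i+1},J_i]$ at each selected cut. The first change has norm at most $b_0$. The second has norm at most $2b_0$, because the inserted submatrices share no rows or columns. By (16),

$$\|F-H_J\|\le4b_0 .$$

Fix $\varepsilon=\varepsilon(\delta)\in(0,1/3)$ so that $\delta_1=(1-3\varepsilon)/(\delta^{-1}+3\varepsilon)>1/\sqrt2$. Put

$$b=\frac{4b_0}{\varepsilon},\qquad a=\frac{t}{50q^3}.$$

For large $S$, we have $a/b\ge t/(\ell t')\ge1$, and so $1\le b\le a\le S$. Let $c\in\{a,b\}$ and $w=cv+H_Jv$. By (6), $\|(F-H_J)v\|\le\varepsilon c\|v\|\le3\varepsilon\|w\|$. Therefore

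$$\|cv+Fv\|\ge(1-3\varepsilon)\|w\|,\qquad\|Fv\|\le(\delta^{-1}+3\varepsilon)\|w\|,$$

and $F$ is $(\delta_1,c)$-stable.

By Lemma 3.1, the $a$-partition of $J$ has at least $q$ full pieces. On each of them, $F$ has norm at least $a-\varepsilon b\ge a/2$. Lemma 3.2 now gives

$$q\le C_1(\delta_1)\,m\Big(M\frac ba+\ln(2+\|R\|)\Big).$$

By (15), this implies $M\ge2a/b$ for large $S$. Hence $p\ge M-1\ge a/b\ge t/(\ell t')$. ∎

**Theorem 3.1** *For every $\delta\in(1/\sqrt2,1)$ there is $C_2=C_2(\delta)$ with the following property. Let $S\ge16$ and $m\ge1$. Let $H$ be a strictly lower triangular $N\times N$ matrix of order at most $m$ that is $(\delta,t)$-stable for all $t\in[1,S]$. If $\|H\|\ge S$, then*

$$N\ge S\exp\big(-C_2\sqrt{m\ln S\,\ln\ln S}\,\big).$$

*Proof* Replacing $H$ by its restriction to the first piece of the $S$-partition, we may assume $S\le\|H\|\le7S$. For a suitable $C_2\ge1$, the assertion is trivial if $N>S$, if $m>\ln S/\ln\ln S$, or if $S$ is below a constant depending on $\delta$. So we may assume that (14) holds and that Lemma 3.3 applies.

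Let $K\ge\ell$. We prove by induction on $j$ that, if $K^j\le S$, every interval of size at least $K^j$ and depth at least $r$, where $r\le m$, contains at least

$$(K/\ell)^{\,j-m+r}$$

indices. For $j=0$, this number is at most one. For $j\ge1$, apply Lemma 3.3 with $t=K^j$ and $t'=K^{j-1}$. In case 1), one subinterval already contains at least $(K/\ell)^{(j-1)-m+(r+1)}$ indices. In case 2), there are at least $K/\ell$ disjoint subintervals, each with at least $(K/\ell)^{(j-1)-m+r}$ indices. Both cases give the required number.

Take the whole index set, with $r=0$ and $j=\lfloor\ln S/\ln K\rfloor$. We obtain

$$\ln\frac SN\le(m+1)\ln K+\frac{\ln S\,\ln\ell}{\ln K}.$$

Choose $\ln K=\ln\ell+\sqrt{\ln S\ln\ell/m}$. The right side is then at most $2m\ln\ell+3\sqrt{m\ln S\ln\ell}$. Since $\ln\ell=O(\ln\ln S)$ and $m\le\ln S/\ln\ln S$, the theorem follows. ∎

## 4 Lower Bound on the Number of Iterations

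We first treat coefficients fixed in advance. The following lemma is an instance of the lossless S-procedure, familiar from robust control [19]. We give a direct proof.

**Lemma 4.1** *Let $\tau<1/\sqrt2$ and $\kappa>72$, and let $h=(h_{kl})$ be a fixed array of order at most $m$. Suppose that every run of* (4) *under* H1) *and* H2) *satisfies $\|y_{N+1}\|^2\le\frac12\|y_1\|^2$. Then there is a strictly lower triangular $N\times N$ matrix $H$ of order at most $m$ that is $(\delta,t)$-stable for all $t\in[1,\kappa]$ and satisfies $\|H\|\ge\kappa/72$.*

*Proof* Let $A$ satisfy H1), let $y_1,d_1,\cdots,d_N$ be arbitrary vectors, and define $y_k$ by (4) and $g_k=Ay_k$. Consider the vector

$$\Big(\big(\tau^2\|d_k\|^2-\|g_k\|^2\big)_{k\le N},\ \big(\|g_k\|^2+g_k^\top d_k\big)_{k\le N},\ \|y_{N+1}\|^2-\tfrac12\|y_1\|^2\Big)\in R^{2N+1}.$$

Since instances can be scaled and combined by direct sums, these vectors form a convex cone. By hypothesis, the cone is disjoint from the convex set $\{(\alpha,0,c):\alpha\le0,\ c>0\}$. Separation gives $w_0,\cdots,w_N\ge0$ and $\nu_1,\cdots,\nu_N\in R$, not all zero, such that

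$$w_0\big(y_{N+1}^2-\tfrac12y_1^2\big)\le\sum_{k=1}^N\psi_k,\qquad\psi_k=w_k(\tau^2d_k^2-g_k^2)+\nu_k(g_k^2+g_kd_k). \tag{17}$$

Here we have specialized to dimension one: $y_1,d_1,\cdots,d_N$ are arbitrary real numbers, and $g_k=\lambda y_k$ with any $\lambda\in[\mu,1]$.

Suppose that $w_0=0$. Take $y_1=1$ and $d_k=-g_k$. Each $y_k$ is then a polynomial in $\lambda$ with constant term one, so for some $\lambda\in[\mu,1]$ all $g_k$ are nonzero. Now (17) forces all $w_k$ to vanish. Let $k$ be the last index with $\nu_k\ne0$, and take $y_1=1$ and $d_l=0$ for $l\ne k$. The right side of (17) becomes a nonconstant affine function of $d_k$, which cannot stay nonnegative. Thus we may take $w_0=1$.

By (4), $g_k^2\le c\,(y_1^2+\sum_{l<k}d_l^2)$ for a constant $c$ depending only on $h$. So, for small $\epsilon>0$,

$$\sum_{k=1}^N\epsilon^k(\tau^2d_k^2-g_k^2)\ge-\tfrac1{16}y_1^2 .$$

Adding this to (17), we may assume that all $w_k$ are positive, at the price of replacing $1/2$ by $9/16$. Put

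$$v_k=-\tau\sqrt{w_k}\,d_k,\qquad\hat y_k=\frac{\nu_k}{2\tau\sqrt{w_k}}\,y_k .$$

Since $\nu_k-w_k\le\nu_k^2/(4w_k)$, we have

$$\psi_k\le v_k^2-2\lambda v_k\hat y_k+\tau^2\lambda^2\hat y_k^2=(v_k-\lambda\hat y_k)^2-\delta^2\lambda^2\hat y_k^2 .$$

In these variables, (4) reads $\hat y=y_1b-Hv$ and $y_{N+1}=y_1-a^\top v$, with fixed $a,b\in R^N$. The matrix $H$ arises from $(h_{kl})_{k,l\le N}$ by scaling rows and columns, so its order is at most $m$. For all $y_1$, $v$ and $\lambda\in[\mu,1]$,

$$y_{N+1}^2+\delta^2\lambda^2\|\hat y\|^2\le\tfrac9{16}y_1^2+\|v-\lambda\hat y\|^2. \tag{18}$$

Taking $y_1=0$ and $\lambda=1/t$ proves stability.

Let $s=\max\{1,\|H\|\}$. We may assume $s\le\kappa$. Taking $y_1=0$ and $\lambda=\mu$ in (18) gives $|a^\top v|\le\|v+\mu Hv\|$, so $\|a\|\le2$.

Next take $y_1=1$ and $v=\lambda\hat y$, that is, $\hat y=(I+\lambda H)^{-1}b$. For $\lambda=1/s$, (18) gives $\|b\|\le2\|\hat y\|\le3s$. For $\lambda=\mu$, it gives $y_{N+1}\le3/4$, while (6) gives $\|v\|\le3\mu\|b\|$. Therefore

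$$\tfrac14\le a^\top v\le18\mu s .$$

So $s\ge\kappa/72>1$, and $s=\|H\|$. ∎

We now prove the main result. We use Kakutani's theorem [20]: a set-valued map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

**Theorem 4.1** *For every $\tau\in(0,1/\sqrt2)$ there is $C=C(\tau)$ with the following property. Let $\kappa\ge16$, $m\ge1$ and*

$$1\le N<\kappa\exp\big(-C\sqrt{m\ln\kappa\,\ln\ln\kappa}\,\big). \tag{19}$$

*For every instance of Algorithm* 1 *satisfying* H3), *there are a dimension $n$, a function satisfying* H1), *a point $x_1\ne x^*$ and directions satisfying* H2) *such that*

$$\|x_{N+1}-x^*\|\ge\tfrac12\|x_1-x^*\| .$$

*Proof* By enlarging $C$, we may assume $\kappa\ge16\cdot72$. Apply Lemma 4.1 and Theorem 3.1 with $S=\kappa/72$. For a suitable $C$, condition (19) implies that every fixed array $h$ of order at most $m$ has a run with

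$$\|y_1\|=1,\qquad\|y_{N+1}\|^2>\tfrac12. \tag{20}$$

It remains to handle the dependence of the coefficients on the data.

Let $\mathcal G_k$ be the set of all triples $(W^\top W,W^\top AW,W^\top A^2W)$, where $W$ has $k+1$ columns and $A$ satisfies H1). This is the convex cone generated by the triples $(ww^\top,\lambda ww^\top,\lambda^2ww^\top)$ with $\|w\|=1$ and $\lambda\in[\mu,1]$. The generators form a compact set on which the first matrix has trace one, so $\mathcal G_k$ is closed.

Given $h$, the quantities $\|y_k\|^2$, $\|g_k\|^2$, $g_k^\top d_k$ and $\|d_k\|^2$ are linear functions of the data, with coefficients polynomial in $h$. By induction on $k$, the nondegenerate data that occur in runs therefore form a relatively closed subset of the nondegenerate part of $\mathcal G_k$. By Tietze's extension theorem, we may assume that $(U_k,b_k)$ is defined and continuous on all of that part. Each nondegenerate $G\in\mathcal G_N$ then determines an array $h(G)$ of order at most $m$. Row $k$ of $h(G)$ is a continuous function of the truncation of $G$ to $\mathcal G_{k-1}$.

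Call $G\in\mathcal G_k$ *$h$-admissible* if $\|y_1\|=1$ and $d_1,\cdots,d_k$ satisfy H2) at the points (4). This is a convex condition on $G$. It is closed jointly in $(G,h)$, and it involves only the first $k$ rows of $h$.

For each $h$, define a reference run by $A=I$, $y_1=e_1$ and

$$d_k=-g_k+\frac\delta\tau\|g_k\|e_{k+1},$$

where the $e_j$ are coordinate vectors. By induction, $g_k$ is a nonzero vector in the span of $e_1,\cdots,e_k$, and $y_1,d_1,\cdots,d_k$ are linearly independent. So the data $G_k^{\rm ref}(h)$ of this run are $h$-admissible, nondegenerate and continuous in $h$.

We construct compact convex sets $\mathcal K_k\subset\mathcal G_k$ inductively. The first row of $h$ is empty. For $k\ge2$, the first $k$ rows produced from data in $\mathcal K_{k-1}$ form a compact set. Hence there are $0<\epsilon_k<\Gamma_k$ such that, for all such rows, the first matrix of $G_k^{\rm ref}(h)$ is at least $2\epsilon_kI$, and the first matrix of every $h$-admissible element of $\mathcal G_k$ is at most $\Gamma_kI$. The upper bound follows from (4) and $\|d_l\|\le\|y_l\|/\tau$.

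Let $\mathcal K_k$ consist of those $G\in\mathcal G_k$ whose first matrix lies between $\epsilon_kI$ and $\Gamma_kI$ and whose truncation, if $k\ge2$, belongs to $\mathcal K_{k-1}$. This set is compact and convex. For the rows considered above, induction gives

$$\tfrac12\big(G+G_k^{\rm ref}(h)\big)\in\mathcal K_k\qquad\text{for every $h$-admissible }G\in\mathcal G_k. \tag{21}$$

In particular, $\mathcal K_k$ is nonempty.

For $G\in\mathcal K_N$, let $\mathcal B(G)$ be the set of $h(G)$-admissible elements of $\mathcal K_N$ for which $\|y_{N+1}\|^2\ge1/4$, where $y_{N+1}$ is computed with $h(G)$. The map $\mathcal B$ has a closed graph and convex values. Its values are nonempty by (20) and (21). So there is $G^*\in\mathcal B(G^*)$.

Choose $A,y_1,d_1,\cdots,d_N$ with data $G^*$. When these directions are supplied in order, the method selects exactly the coefficients $h(G^*)$. Each direction satisfies H2) at the resulting iterate, and $\|y_{N+1}\|\ge1/2$ while $\|y_1\|=1$. ∎

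**Remark 4.1** Fix $\tau<1/\sqrt2$. If $m=o(\ln\kappa/\ln\ln\kappa)$, the bound (19) is $\kappa^{1-o(1)}$. So none of the methods in Remark 2.1, used with a fixed number of vectors, improves the exponent of steepest descent. A method satisfying H3) that always reduces the error below one half in $\kappa^{1-\epsilon}$ iterations must have

$$m\ge\frac{\epsilon^2}{C^2}\cdot\frac{\ln\kappa}{\ln\ln\kappa}.$$

**Remark 4.2** Theorem 4.1 is a worst-case statement over all directions with property (2). It does not concern the particular formula for $d_k$ in [5], and it does not apply to a method that can also add the exact gradient to its stored vectors.

## 5 Linear Convergence Rate with Logarithmic Memory

We now show that the memory requirement in Remark 4.1 is nearly sharp. The method below is a cascade of first-order filters with geometrically spaced poles. This is the classical approximation of a fractional integrator [21]. A related fractional design was used for stochastic gradients in [14].

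Let $\tau\in(0,1)$. Choose $\beta\in(1,5/4)$ and $\varepsilon\in(0,1/10)$, depending only on $\tau$, such that

$$\delta':=\cos\big(4(\beta-1)\big)-3\varepsilon>(1+\varepsilon)\delta .$$

For an integer $p$ with $0\le p\le\log_4\kappa$, set

$$a_i=2^{-i},\qquad\alpha=\frac{\varepsilon}{6}\,{\rm e}^{-1/\varepsilon},\qquad\omega=\varepsilon\alpha\,{\rm e}^{-2}\mu\beta^p .$$

**Algorithm 2** (A method with $m=p+1$ stored vectors)

Step 0 Given $x_1$, set $r^1=\cdots=r^p=0$ and $k:=1$.

Step 1 Receive $d_k$ satisfying H2), and set $u:=\tau^2d_k$.

Step 2 For $i=1,2,\cdots,p$, set $r^i:=(r^i+u)/(1+\omega+a_i)$ and then $u:=u+(\beta-1)a_ir^i$.

Step 3 Set $x_{k+1}=x_k+\alpha u$ and $k:=k+1$, and go to Step 1.

This is an instance of Algorithm 1 with constant coefficients.

**Theorem 5.1** *If* H1) *and* H2) *hold, then Algorithm* 2 *satisfies*

$$\|x_{N+1}-x^*\|\le C_3\,\kappa\,(1+\omega)^{-N}\|x_1-x^*\|\qquad\text{for all }N,$$

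*where $C_3$ depends only on $\tau$. Hence $O(\kappa\beta^{-m}\ln\kappa)$ iterations reduce the error below one half. For $p=\lfloor\log_4\kappa\rfloor$, this number is $O(\kappa^{1-c})$ with $c=c(\tau)>0$.*

*Proof* By (3), $-\tau^2d_k=g_k+\Delta_k$ with $\|\Delta_k\|\le\delta\|g_k\|$. We use generating functions such as $y(z)=\sum_{k\ge1}y_kz^{k-1}$. With $\sigma=1+\omega-z$, Step 2 has the transfer function

$$\Phi=\prod_{i=1}^p\frac{\sigma+\beta a_i}{\sigma+a_i}.$$

Along an eigenvector of $A$ with eigenvalue $\lambda$, we have

$$D(z)\,y(z)=\frac{y_1}{\Phi}-\alpha z\,\Delta(z),\qquad D(z)=\frac{1-z}{\Phi}+\alpha\lambda z. \tag{22}$$

We claim that $|D(z)|\ge\delta'\alpha\lambda$ for $|z|\le1+\omega$.

On this disc, ${\rm Re}\,\sigma\ge0$, and hence $|\Phi|\ge1$. For $\sigma\ne0$,

$$|\arg\Phi|\le\sum_i\int_{a_i}^{\beta a_i}\frac{|\sigma|\,dt}{|\sigma|^2+t^2}\le(\beta-1)\sum_i\min\Big\{\frac{a_i}{|\sigma|},\frac{|\sigma|}{a_i}\Big\}\le4(\beta-1).$$

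Also, $\mu\beta^p\le2^{-p}$, so $\omega\le\varepsilon2^{-p-1}$.

If $|\sigma|\ge\varepsilon$, then $|1-z|\ge\varepsilon/2$ and $|\Phi|\le{\rm e}^{1/\varepsilon}$. Thus $|D|\ge3\alpha-2\alpha\ge\delta'\alpha\lambda$.

If $|\sigma|<\varepsilon$, write

$$D=\Big(\alpha\lambda+\frac\sigma\Phi\Big)+\alpha\lambda(z-1)-\frac\omega\Phi,\qquad\Lambda=\max\Big\{\alpha\lambda,\Big|\frac\sigma\Phi\Big|\Big\}.$$

By the bound on the argument, the first term has modulus at least $\Lambda\cos(4(\beta-1))$. The second has modulus at most $2\varepsilon\Lambda$. The third has modulus at most $\varepsilon\Lambda$. Indeed, if $|\sigma|\ge2^{-p}$, then $\omega\le\varepsilon|\sigma|$. If $|\sigma|<2^{-p}$, then

$$|\Phi|\ge\beta^p\exp\Big(-\sum_i\frac{|\sigma|}{a_i}\Big)\ge\beta^p{\rm e}^{-2},$$

and so $\omega/|\Phi|\le\varepsilon\alpha\mu$. This proves the claim.

For a sequence $u$, put $\|u\|_*^2=\sum_{k=1}^{N+1}(1+\omega)^{2(k-1)}\|u_k\|^2$. The errors $\Delta_k$ with $k>N$ do not affect $y_1,\cdots,y_{N+1}$, so we may set them to zero in (22). Applying Parseval's identity on $|z|=1+\omega$ in each eigendirection gives

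$$\|g\|_*\le\frac{\|y_1\|}{\delta'\alpha}+\frac{1+\varepsilon}{\delta'}\|\Delta\|_*\le\frac{\|y_1\|}{\delta'\alpha}+\frac{(1+\varepsilon)\delta}{\delta'}\|g\|_* .$$

Since $(1+\varepsilon)\delta<\delta'$, we obtain $\|g\|_*\le C_3\|y_1\|$. The result follows from $\|y_{N+1}\|\le\kappa\|g_{N+1}\|$. ∎

## 6 Conclusions

We have studied methods with continuous coefficient rules on quadratic functions, when the directions are known only to satisfy the sufficient descent equality and an angle condition wider than $45^\circ$. Polynomial acceleration then requires at least a multiple of $\ln\kappa/\ln\ln\kappa$ stored vectors, and $O(\ln\kappa)$ vectors achieve it. In this setting, a method with long memory is faster, by a power of $\kappa$, than every such method with bounded memory.

Three questions remain open. The determinant inequality (11) needs $\tau<1/\sqrt2$, and we do not know how much memory is necessary for narrower angles. The fixed point argument does not cover discontinuous rules such as Armijo backtracking. Finally, the best speedup obtainable from $m$ vectors is not determined: up to a factor $\ln\kappa$, it lies between $\beta^m$ and $\exp(C\sqrt{m\ln\kappa\ln\ln\kappa})$ for $m\le1+\log_4\kappa$.
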